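# A Short Regret Analysis for Infinite-Horizon Average-Reward Linear MDPs via Comparison with the Bias Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\widetilde{\mathcal O}(\mathrm{sp}(v^*)\sqrt{d^3T})$ regret guarantee of Hong, Chae, Zhang, Lee and Tewari for average-reward linear MDPs, for their algorithm and under their assumptions. The proof compares each value estimate directly with the optimal bias function. It needs no optimal discounted value function, optimism induction, self-normalized inequality or elliptical potential lemma. It also shows that the discount factor need not be tuned and may equal one. The explicit bound in the original statement omits a factor $\sqrt{\log T}$ and an additive term, both of which arise in the original proof. We prove the corrected bound and show by example that neither can be omitted.

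## 1 Introduction

In average-reward reinforcement learning, an agent follows a single trajectory that is never reset, and it competes with the best long-run reward per step. For linear Markov decision processes (MDPs) of dimension $d$, Hong et al. [5] introduced the algorithm $\gamma$-LSCVI-UCB. It runs in polynomial time and has regret $\widetilde{\mathcal O}(\mathrm{sp}(v^*)\sqrt{d^3T})$ whenever the Bellman optimality equation has a solution with bias function $v^*$.

Their proof passes through an auxiliary discounted problem. An induction shows that the estimates dominate its optimal value function, and an approximation lemma relates that function to the optimal gain. Each restart of the planner is charged $1/(1-\gamma)$, so $\gamma$ must balance two errors. Several results on linear bandits and episodic MDPs supply the statistical estimates. This suggests a question:

> *Can the regret of this algorithm be derived directly from the average-reward Bellman equation, with elementary tools only?*

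We show that it can. Shift each value estimate by a constant until it touches $v^*$ from above. The regret of a step is then bounded by the expected change in the shifted estimate, plus the bonus and a small discounting loss. The shifted estimates are bounded by the clipping level $H$, so a restart costs $2H$ for every $\gamma$. We also replace the two statistical estimates by direct arguments. The only results quoted in the proof are Hoeffding's lemma and the Azuma–Hoeffding inequality.

Section 2 fixes the setting. Section 3 proves the one-step inequality, which uses no linear structure. Section 4 states and proves the regret bound. Appendix A proves the concentration lemma. Appendix B, which the proof does not use, shows that the logarithmic factors are tight for this algorithm.

**Table 1.** Ingredients of the two analyses of $\gamma$-LSCVI-UCB.

| Step | Hong et al. [5] | This paper |
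|---|---|---|
| Link to the optimal gain | Discounted optimal values, approximation lemma [13], optimism induction | One-step inequality (Lemma 1) |
| Regression error | Self-normalized inequality [1], its uniform version and a covering lemma [7] | Hoeffding's lemma on one grid |
| Sum of bonuses | Elliptical potential and determinant-ratio lemmas [1] | $\det(I+G)\ge1+\operatorname{tr}G$ |
| Cost of a restart | $\mathcal O(1/(1-\gamma))$ | $2H$ |
| Discount factor | $1-\sqrt{(\log T)/T}$ | Any value from this up to $1$ |

### 1.1 Related Work

The algorithm and the idea of telescoping along a nonstationary plan are due to Hong et al. [5]. Span truncation appears earlier in Fruit et al. [3]. Table 1 compares the two proofs.

**Average-Reward Linear MDPs.** FOPO [12] attains the same rate and also pays only a span per restart, but it solves a fixed-point problem for which no efficient method is known. Chae and Lee [2] analyze a variant of [5], and Hong and Tewari [6] make the running time independent of the number of states. Both use the discounted approximation. Undiscounted clipped value iteration on blocks of fixed length has been used for constrained MDPs [15, 16], with an optimism lemma relative to finite-horizon value functions.

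**Origins of the Techniques.** Comparing value iterates with translates of the bias is classical in dynamic programming [10]; see [14, Lemma 3] for a recent discounted instance. Our contribution is to choose the translate afresh at each step and use the shifted estimate as the potential for the regret. Covering the parameters of the bonus is due to Jin et al. [7]. Bounding a least-squares error by a process with a negative quadratic term follows [9, 11]. Zanette et al. [17] compare traces with determinants between switches. The example in Appendix B adapts the geometrically growing features of Li et al. [8].

## 2 Preliminaries

**Notations.** We write $\|x\|$ for the Euclidean norm, $\|x\|_\Lambda^2=x^\top\Lambda x$, and $a\wedge b=\min\{a,b\}$. Functions of states are bounded and measurable, and inequalities between functions are pointwise. Put $\mathrm{sp}(V)=\sup V-\inf V$ and $[PV](s,a)=\int V(s')P(ds'|s,a)$. Logarithms are natural unless a base is shown.

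### 2.1 Infinite-Horizon Average-Reward MDPs

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown kernel $P$. The initial state $s_1$ is arbitrary. At steps $t=1,\dots,T$, where $T\ge2$, the learner picks $a_t$ and observes $s_{t+1}\sim P(\cdot|s_t,a_t)$. Let $\mathcal F_t=\sigma(s_1,a_1,\dots,s_t,a_t)$.

**Assumption 1 (Bellman optimality equation).** Some number $J^*$ and function $v^*$ satisfy
$$J^*+v^*(s)=\max_a\{r(s,a)+[Pv^*](s,a)\}\qquad\text{for all }s.$$

The regret is $R_T=\sum_{t=1}^T(J^*-r(s_t,a_t))$. The equation is unchanged when a constant is added to $v^*$, so **we normalize $\sup v^*=0$**. Taking the supremum over $s$ then gives $J^*\le1$.

### 2.2 Probabilistic Tools

We use two standard facts [4].

- *Hoeffding's lemma.* If $X$ has mean zero and lies in an interval of length $H$, then $\mathbb Ee^{\eta X}\le e^{\eta^2H^2/8}$ for all real $\eta$.
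- *Azuma–Hoeffding inequality.* If $X_1,\dots,X_T$ are martingale differences with $|X_t|\le H$, then $\sum_tX_t\le H\sqrt{2T\log(1/p)}$ with probability at least $1-p$.

## 3 Warmup: A Single Backup

Fix $H\ge\mathrm{sp}(v^*)$ and $\gamma\in(0,1]$. Put $C=1/(1-\gamma)$, with $C=\infty$ when $\gamma=1$. The operator
$$\mathrm{Clip}(V)=V\wedge(\inf V+H)$$
is monotone and preserves the infimum. Its output has span at most $H$, and it fixes every function of span at most $H$.

Define the *level* of $V$ and the *shifted* function by
$$\ell(V)=\inf(V-v^*),\qquad h_V=V-\ell(V).$$
Since $v^*\le0$, we have $\ell(V)\ge\inf V$. Hence, whenever $\mathrm{sp}(V)\le H$,
$$-H\le v^*\le h_V\le V-\inf V\le H.\tag{1}$$

**Lemma 1 (One-step inequality).** *Let $V\le C$, and let $U,b$ be bounded functions on $\mathcal S\times\mathcal A$ with $|U-PV|\le b$. Put*
$$Q=(r+\gamma(U+b))\wedge C,\qquad V'=\mathrm{Clip}\big(\max_aQ(\cdot,a)\big).$$
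*Then for every state $s$ and every maximizer $a$ of $Q(s,\cdot)$,*
$$J^*-r(s,a)\le\gamma[Ph_V](s,a)-h_{V'}(s)+2b(s,a).$$

*Proof.* Let $F=v^*+\gamma\ell(V)$. Since $v^*\le0$, we have $F\le\gamma(v^*+\ell(V))\le\gamma V$. By Assumption 1,
$$\max_a\,(r+\gamma(U+b))\ge\max_a\,(r+PF)=J^*+F.$$
The function $J^*+F$ is at most $1+\gamma C=C$ and has span at most $H$. It therefore remains a lower bound after capping at $C$ and clipping. Thus $V'\ge J^*+F$, that is,
$$J^*+\gamma\ell(V)\le\ell(V').$$
For the greedy action we also have
$$V'(s)\le Q(s,a)\le r(s,a)+\gamma[PV](s,a)+2b(s,a).$$
Adding the last two displays proves the lemma. ∎

## 4 Linear MDP Setting

We now apply Lemma 1 with $U$ given by ridge regression.

**Assumption 2 (Linear MDP [7]).** There are a known map $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$, a vector $\theta$ and unknown measures $\mu=(\mu_1,\dots,\mu_d)$ with
$$r(s,a)=\langle\varphi(s,a),\theta\rangle,\qquad P(\cdot|s,a)=\langle\varphi(s,a),\mu(\cdot)\rangle,$$
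where $\|\varphi(s,a)\|\le1$, $\|\theta\|\le\sqrt d$ and $\|\mu(\mathcal S)\|\le\sqrt d$.

As in [5], the measures are nonnegative. For any function $f$, the vector $w_f=\int f\,d\mu$ therefore satisfies
$$Pf=\langle\varphi,w_f\rangle,\qquad\|w_f\|\le\sqrt d\,\|f\|_\infty.\tag{2}$$
This also holds for signed measures if $\mu(\mathcal S)$ is read as the vector of total variations.

### 4.1 Algorithm

Write $\varphi_t=\varphi(s_t,a_t)$ and $\bar\Lambda_t=I+\sum_{\tau\le t}\varphi_\tau\varphi_\tau^\top$. Time is divided into episodes. For the episode $k$ that starts at time $t_k$, put $\Lambda_k=\bar\Lambda_{t_k-1}$ and
$$\widehat w_k(V)=\Lambda_k^{-1}\sum_{\tau<t_k}\varphi_\tau\,(V(s_{\tau+1})-\inf V),$$
$$\widehat P_kV=\inf V+\langle\varphi,\widehat w_k(V)\rangle,\qquad b_k=\beta\|\varphi\|_{\Lambda_k^{-1}}.$$

> **Algorithm 1: $\gamma$-LSCVI-UCB [5], with regularization $\lambda=1$.**
>
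> **Input:** $\gamma,H,\beta$. Start episode $1$ at $t_1=1$ with $Q^1_u\equiv C$ for all $u$.
>
> **Plan.** At the start of episode $k\ge2$, set $V^k_{T+1}\equiv C$. For $u=T,\dots,t_k$, set
> $$Q^k_u=\big(r+\gamma(\widehat P_kV^k_{u+1}+b_k)\big)\wedge C,\qquad V^k_u=\mathrm{Clip}\big(\max_aQ^k_u(\cdot,a)\big).$$
>
> **Act.** At step $t$ of episode $k$, play any $a_t\in\arg\max_aQ^k_t(s_t,a)$.
>
> **Restart.** If $\det\bar\Lambda_t>2\det\Lambda_k$, start episode $k+1$ at time $t+1$.

For $\gamma<1$ this is Algorithm 2 of [5]. For $\gamma=1$ the cap is inactive, and we initialize $Q^1_u$ and $V^k_{T+1}$ to $0$ instead.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$, $\gamma\in(0,1]$, $H\ge\mathrm{sp}(v^*)$, and $\beta=cHd\sqrt{\log(dT/\delta)}$ for any constant $c\ge7$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le7\beta\sqrt{dT\log T}+(1-\gamma)HT+2d.$$
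*In particular, the inputs of [5], namely $H=2\,\mathrm{sp}(v^*)$ and $\gamma=1-\sqrt{(\log T)/T}$, give*
$$R_T\le\mathcal O\Big(\mathrm{sp}(v^*)\sqrt{d^3T\,\log T\,\log(dT/\delta)}\Big)+2d.\tag{3}$$
*The same bound holds for every larger $\gamma\le1$.*

**Remark 1 (Relation to the original statement).** Theorem 5 of [5] displays (3) without the factor $\sqrt{\log T}$ and without an additive term. We do not prove that literal form, because it is false.

- The proof in [5] bounds the bonuses by $\mathcal O(\beta\sqrt{dT\log T})$, and $\sqrt{\log T}$ is dropped when $\beta$ is substituted. Proposition 5 in Appendix B shows that the regret can really be this large.
- The proof in [5] also has a term $d\sqrt{T\log T}$ with no span factor, which (3) reduces to $2d$. Some additive term is needed. With one state and two actions of rewards $0$ and $1$, the span is $0$, yet the arbitrary first action can incur regret $1$. The term $2d$ is absorbed by the main term once $\mathrm{sp}(v^*)\ge1/\sqrt{dT}$.

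Theorem 2 thus implies the full bound that the argument in [5] establishes.

### 4.2 Computational Complexity

The algorithm is unchanged, and so is its running time. With $S$ states and $A$ actions, a backup takes $\mathcal O(d^2A(S+T))$ operations. By Lemma 4 below there are $\mathcal O(dT\log T)$ backups, for a total of $\widetilde{\mathcal O}(d^3A(S+T)T)$.

### 4.3 Analysis

The first lemma supplies the hypothesis of Lemma 1. Its proof is in Appendix A.

**Lemma 3 (Concentration).** *In the setting of Theorem 2, with probability at least $1-\delta/2$,*
$$|\widehat P_kV^k_u-PV^k_u|\le b_k\qquad\text{for all }k\ge2\text{ and }t_k<u\le T+1.$$

Let $E_1,\dots,E_K$ be the nonempty episodes, viewed as a partition of $\{1,\dots,T\}$.

**Lemma 4 (Episodes).** *Every episode satisfies $\sum_{t\in E_k}\|\varphi_t\|^2_{\Lambda_k^{-1}}\le2$. Moreover, $K\le3d\log T$ and $|E_1|\le2d$.*

*Proof.* Let $t'$ be the last step of $E_k$, and put $G=\Lambda_k^{-1/2}(\bar\Lambda_{t'-1}-\Lambda_k)\Lambda_k^{-1/2}\succeq0$. The episode did not end before $t'$, so
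$$1+\sum_{t_k\le t<t'}\|\varphi_t\|^2_{\Lambda_k^{-1}}=1+\operatorname{tr}G\le\det(I+G)=\frac{\det\bar\Lambda_{t'-1}}{\det\Lambda_k}\le2.$$
Step $t'$ contributes at most $1$, which proves the first claim.

Since $\Lambda_K\preceq TI$, we have $2^{K-1}\le\det\Lambda_K\le T^d$. Hence $K\le1+d\log_2T\le3d\log T$.

Finally, (2) with $f\equiv1$ gives $\|\varphi_t\|^2\ge1/d$. As $\Lambda_1=I$, the first claim yields $|E_1|\le2d$. ∎

*Proof of Theorem 2.* The first episode contributes at most $2d$ to the regret. For $k\ge2$ write $h^k_u=h_{V^k_u}$, so that $|h^k_u|\le H$ by (1).

On the event of Lemma 3, apply Lemma 1 at each $t\in E_k$ with $V=V^k_{t+1}$, $U=\widehat P_kV$ and $b=b_k$. Using $\gamma Ph^k_{t+1}\le Ph^k_{t+1}+(1-\gamma)H$, we get
$$J^*-r(s_t,a_t)\le(1-\gamma)H+\underbrace{h^k_{t+1}(s_{t+1})-h^k_t(s_t)}_{(a)}+\underbrace{[Ph^k_{t+1}](s_t,a_t)-h^k_{t+1}(s_{t+1})}_{(b)}+\underbrace{2b_k(s_t,a_t)}_{(c)}.$$
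We sum over $t\notin E_1$, noting that $1\le K\le T$ and $\beta\ge7H\sqrt{\log(2/\delta)}\ge5H$.

**Bounding Term (a).** The sum telescopes within each episode. Its total is at most $2HK\le\frac12\beta\sqrt{KT}$.

**Bounding Term (b).** Set this term to zero for $t\in E_1$. The episode containing $t$ and its plan are determined by $\mathcal F_t$. The terms are therefore martingale differences, and clipping bounds them by $H$ in absolute value on every trajectory. With probability at least $1-\delta/2$, their sum is at most $H\sqrt{2T\log(2/\delta)}\le\frac12\beta\sqrt{KT}$.

**Bounding Term (c).** By Cauchy–Schwarz and Lemma 4, the sum is at most $2\beta\sqrt{2KT}\le3\beta\sqrt{KT}$.

With probability at least $1-\delta$ both events hold, and then
$$R_T\le2d+(1-\gamma)HT+4\beta\sqrt{KT}.$$
The theorem follows from $K\le3d\log T$ and $4\sqrt3<7$. ∎

## 5 Conclusion

The regret guarantee for $\gamma$-LSCVI-UCB follows from a one-step comparison with the bias function, a union bound over one grid, and a trace inequality. The comparison shows that clipping alone controls the cost of replanning, and that discounting contributes only the loss $(1-\gamma)HT$ to the bound. Lemma 1 uses no linear structure, so it applies to any estimate of $PV$ with a pointwise error bound.

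## Appendix A: Proof of Lemma 3

The bonus already requires a grid over $d^2$ parameters. We put the regression error on the same grid, which makes a vector-valued concentration inequality unnecessary.

If $H=0$, every $V^k_u$ is constant and the claim is trivial. Assume $H>0$, and put $x=dT/\delta\ge2$ and $L=cx^2$. Let $\Xi$ be the box of parameters
$$\xi=(\nu,w,B,M)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{d\times d}\times[0,H]$$
whose $(d+1)^2\le4d^2$ coordinates all lie in $[-LH,LH]$. For $\xi\in\Xi$ define
$$g(s)=\max_a\{r(s,a)+\langle\varphi(s,a),w\rangle+\|B\varphi(s,a)\|\},\qquad f=(g-\inf g)\wedge M,$$
$$y_\tau=\langle\varphi_\tau,\nu\rangle,\qquad\varepsilon_\tau=f(s_{\tau+1})-[Pf](s_\tau,a_\tau),\qquad Z_n(\xi)=\sum_{\tau\le n}(2y_\tau\varepsilon_\tau-y_\tau^2).$$

**A Fixed Parameter.** We have $0\le f\le H$. Hoeffding's lemma, applied conditionally on $\mathcal F_\tau$ with $\eta=4y_\tau/H^2$, shows that $\exp(2Z_n(\xi)/H^2)$ is a supermartingale starting at $1$. By Markov's inequality,
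$$\Pr\big(Z_n(\xi)>H^2z/2\big)\le e^{-z}\qquad\text{for all }z>0.$$

**All Parameters.** Move each coordinate of $\xi$ by at most $\rho H$, staying in $\Xi$. Then $y_\tau$, $g$, $f$ and $\varepsilon_\tau$ move by at most $d\rho H$, $2d\rho H$, $4d\rho H$ and $8d\rho H$, respectively. Since $|y_\tau|\le dLH$ and $|\varepsilon_\tau|\le H$, each summand of $Z_n$ moves by at most $20d^2L\rho H^2$. For $\rho=1/(20d^2LT)$ and $n\le T$, the sum $Z_n$ thus moves by at most $H^2$.

A grid of this accuracy needs at most
$$\lceil L/\rho\rceil\le21c^2x^6\le x^{c+11}$$
points per coordinate, where we used $21\le x^5$ and $c^2\le2^c\le x^c$. Take $z=4d^2(c+12)\log x$ and a union bound over the grid and over $n\le T$. The failure probability is at most $Tx^{-4d^2}\le\delta/2$. Outside the failure event,
$$Z_n(\xi)\le H^2+2(c+12)H^2d^2\log x\qquad\text{for all }\xi\in\Xi,\ n\le T.\tag{4}$$

**The Regression Error.** Assume (4). Fix $V=V^k_u$ and $n=t_k-1$. For $u\le T$, the function $V$ has the form $(g+\text{constant})\wedge\text{constant}$, with
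$$w=\gamma\widehat w_k(V^k_{u+1}),\qquad B=\gamma\beta\Lambda_k^{-1/2}.$$
Hence $V-\inf V=f$ for $M=\mathrm{sp}(V)\le H$. For $u=T+1$ the same holds with $w,B,M$ all zero.

Choose $\nu=\widehat w_k(V)-w_f$. The resulting $\xi$ lies in $\Xi$. Indeed, $\Lambda_k\succeq I$ gives $\|w\|\le TH$, $\|\nu\|\le(T+\sqrt d)H$ and $|B_{ij}|\le\beta$, and each of these bounds is at most $LH$.

By (2), $\Lambda_k\nu=\sum_{\tau\le n}\varphi_\tau\varepsilon_\tau-w_f$. This and the definition of $\Lambda_k$ give two expressions for the same norm:
$$\|\nu\|_{\Lambda_k}^2=\sum_{\tau\le n}y_\tau\varepsilon_\tau-\langle\nu,w_f\rangle,\qquad\|\nu\|_{\Lambda_k}^2=\sum_{\tau\le n}y_\tau^2+\|\nu\|^2.$$
Subtracting the second from twice the first,
$$\|\nu\|_{\Lambda_k}^2=Z_n(\xi)+\|w_f\|^2-\|\nu+w_f\|^2\le Z_n(\xi)+H^2d.$$
By (4), $d+1\le3d^2\log x$ and $c\ge7$, we obtain
$$\|\nu\|_{\Lambda_k}^2\le(2c+27)H^2d^2\log x\le\beta^2.$$
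Finally, Cauchy–Schwarz gives $|\widehat P_kV-PV|=|\langle\varphi,\nu\rangle|\le\beta\|\varphi\|_{\Lambda_k^{-1}}=b_k$. ∎

## Appendix B: Necessity of the Factor $\sqrt{\log T}$

Neither [5] nor Theorem 2 restricts how ties between actions are broken. In this appendix they go to the smallest index.

**Proposition 5.** *Fix $c>0$ and $\delta\in(0,1)$. For arbitrarily large $T$, there is an MDP satisfying Assumptions 1 and 2 with $\mathrm{sp}(v^*)=1$ on which Algorithm 1, run with $H=2$, $\gamma=1-\sqrt{(\log T)/T}$ and $\beta=cHd\sqrt{\log(dT/\delta)}$, surely has*
$$R_T\ge\tfrac15\beta\sqrt{dT\log T}.$$

*Proof.* For an integer $N$, put $T=16^N$, $d=4N+2$ and $\Delta=\gamma\beta N/\sqrt T$. Since $\beta=\Theta(N^{3/2})$, for large $N$ we have $\Delta\le1$, $\gamma\beta\ge2$ and $4^N\le T/(2N^2)$.

**The MDP.** The states are $0,\dots,N$, the actions are $1,\dots,3N+1$, and $s_1=1$. Transitions are deterministic. Each state-action pair carries a vector $z\in\mathbb R^{3N+1}$, given below in terms of standard basis vectors $e_i$.

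| State | Action | Reward | Next state | $z$ |
|---|---|---|---|---|
| $j\ge1$ | $i\le3N$ | $1-\Delta$ | $j$ | $2^{j-N}e_i$ |
| $j\ge1$ | $3N+1$ | $1$ | $j+1$, or $1$ if $j=N$ | $0$ |
| $0$ | any | $0$ | $1$ | $e_{3N+1}$ |

Let $\varphi=\frac12(e_{\text{next state}},r,z)\in\mathbb R^N\times\mathbb R\times\mathbb R^{3N+1}$. Assumption 2 holds with $\theta=2e_{N+1}$, with $\mu_j$ twice the point mass at $j$ for $j\le N$, and with all other $\mu_j$ zero. Assumption 1 holds with $J^*=1$ and $v^*(s)=-\mathbb 1\{s=0\}$. State $0$ is never visited.

By Cauchy–Schwarz, any vector $y$ and coordinate $l$ satisfy
$$\|y\|^2_{\Lambda_k^{-1}}\ge y_l^2/(\Lambda_k)_{ll}.\tag{5}$$

**The Plan.** We claim that every $V^k_u$ is the constant $C$. If $V^k_{u+1}\equiv C$, then
$$Q^k_u=C+\min\{0,\ r-1+\gamma b_k\}.$$
At states $j\ge1$, action $3N+1$ attains $C$. At state $0$ every action attains $C$, because (5) for the last coordinate gives $\gamma b_k\ge\gamma\beta/2\ge1$. The claim follows by backward induction.

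Because of the tie-breaking rule, action $3N+1$ is never played in the first episode. Afterwards it is played at state $j$ only if $\gamma b_k(j,i)<\Delta$ for all $i\le3N$, that is,
$$\|\varphi(j,i)\|^2_{\Lambda_k^{-1}}<N^2/T\qquad\text{for all }i\le3N.\tag{6}$$

**The Regret.** Suppose action $3N+1$ is played at least $N$ times. Its first $N$ plays occur at states $1,\dots,N$, in that order. Let $n_{ji}$ count the plays of $(j,i)$ before the $N$th of them. At the moment of leaving state $j$, combine (6) with (5) for the $i$th coordinate of $z$. This gives
$$\frac T{N^2}<4^{N+1-j}+\sum_{j'=1}^j4^{j'-j}n_{j'i}\le\frac T{2N^2}+\sum_{j'=1}^j4^{j'-j}n_{j'i}.$$
Summing over the $3N^2$ pairs $(j,i)$ yields $\frac32T<\frac43\sum_{j,i}n_{ji}\le\frac43T$, a contradiction.

Hence at least $T-N$ steps have regret $\Delta$, and
$$R_T\ge\gamma(1-N/T)\,\beta N\sqrt T.$$
Since $d\log T\le17N^2$ and $\gamma(1-N/T)\to1$, the claim holds for all large $N$. ∎
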